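\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Strategy-proofness, same-sidedness and equal treatment characterize the multidimensional uniform rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several perfectly divisible commodities are to be fully allocated among agents with continuous, strictly convex, multidimensional single-peaked preferences. For any number of agents and commodities, we show that: (i) the multidimensional uniform rule is the only rule satisfying \emph{strategy-proofness}, \emph{same-sidedness} and \emph{equal treatment}; and (ii) a \emph{strategy-proof}, \emph{same-sided} and \emph{own-peak-only} rule is not Pareto-dominated by any other \emph{strategy-proof} rule. Result (i) was known for one commodity and for two agents. Beyond those cases, earlier characterizations used no-envy, non-bossiness or replacement monotonicity. With at least four agents and two commodities, \emph{same-sidedness} cannot be weakened to \emph{unanimity} in (i).

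\medskip\noindent
\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D78
\end{abstract}

\section{Introduction}

Consider a group of agents who must share fixed amounts of several divisible commodities, with no disposal. Each agent has an ideal bundle, her peak, and is worse off as any coordinate of her consumption moves away from it. We ask which rules elicit these preferences truthfully and treat identical agents alike, without ever rationing one agent in a commodity while forcing an excess of it on another.

With one commodity the answer is classical. The last requirement, called ``same-sidedness'', is then equivalent to efficiency. The uniform rule of \cite{Sprumont91} is the only rule that combines it with strategy-proofness and equal treatment \citep{Ching94}. With several commodities, efficiency conflicts with the other two properties, but same-sidedness does not. \cite{Amoros02} proves that, for \emph{two agents}, the three properties single out the rule that applies the uniform rule to each commodity.

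To our knowledge, every extension to more agents has needed a stronger fairness axiom or a restriction on how one agent's report affects the others. \cite{Adachi10} strengthens equal treatment to no-envy. \cite{Morimoto13} add non-bossiness, which allows them to replace same-sidedness by unanimity. \cite{Bonifacio25}, building on the two-agent analysis of \cite{Anno13}, studies rules that are undominated among strategy-proof and own-peak-only rules. He imposes replacement monotonicity, a strengthening of non-bossiness, and points out that even removing non-bossiness is a difficult matter. The case for such conditions is largely technical \citep{Thomson16}. It is therefore important to know whether they have been hiding other rules.

Our main result (Theorem \ref{thm:main}) shows that, among same-sided rules, they have not. For any number of agents and commodities, strategy-proofness, same-sidedness and equal treatment characterize the multidimensional uniform rule. We do not assume that the rule is non-bossy, continuous or measurable, or that it depends only on peaks.

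The one-commodity proof starts by deducing from strategy-proofness and same-sidedness that an agent's allotment depends on her report only through her peak. With three agents and two commodities this deduction is false (Example \ref{ex:tradeoff}): a rule may let an agent give up one commodity to obtain more of another. Our proof treats such trade-offs as payments, and shows that under equal treatment the payments cannot be balanced. It uses option sets \citep{BarberaPeleg90}, an induction in the style of \cite{Ching94}, and the alternating sums familiar from the study of budget balance \citep{GreenLaffont79,Walker80}.\footnote{In a similar spirit, \cite{Chen26} removes auxiliary axioms from a characterization of uniform gains under symmetric constraints. There each agent consumes a single commodity, so trade-offs between commodities do not arise.}

We also obtain a second-best result (Theorem \ref{thm:undominated}). A strategy-proof, same-sided and own-peak-only rule is undominated among \emph{all} strategy-proof rules. This strengthens Theorems 1 and 2 of \cite{Bonifacio25}, where only own-peak-only competitors are allowed.

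Section \ref{sec:model} sets out the model. Section \ref{sec:uniform} presents the characterization and two examples that delimit it. Section \ref{sec:undominated} treats Pareto domination, and Section \ref{sec:final} concludes. The theorems are proved in Appendix \ref{app}.

\section{Model, properties and preliminary results}\label{sec:model}

There is a set $N\equiv\{1,\dots,n\}$ of $n\ge2$ agents and a set $L\equiv\{1,\dots,l\}$ of goods. Units are chosen so that the social endowment is $\Omega=(1,\dots,1)$. The consumption set is $X\equiv[0,1]^l$, and an \emph{allocation} is a list $x\in X^n$ with $\sum_ix_i=\Omega$. A bundle is \emph{between} two others if it lies weakly between them in every coordinate.

\begin{definition}
A complete and transitive preference $R_i$ on $X$, with strict part $P_i$ and indifference $I_i$, is \textbf{multidimensional single-peaked} if there is a bundle $p(R_i)$ such that $x\,P_i\,y$ whenever $x\neq y$ and $x$ is between $p(R_i)$ and $y$.
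\end{definition}

Let $\mathcal R$ be the set of continuous, strictly convex, multidimensional single-peaked preferences. Let $\mathcal A\subseteq\mathcal R$ consist of the preferences that rank bundles by a \emph{loss} $\sum_\ell g_\ell(x^\ell)$, smaller being better, with each $g_\ell$ continuous and strictly convex. Throughout, $\mathcal D$ is any domain with
\[
\mathcal A\subseteq\mathcal D\subseteq\mathcal R .
\]
A \emph{rule} $\varphi$ assigns an allocation to each profile $R\in\mathcal D^n$. In the following properties, profiles, agents and reports are arbitrary.

\head{Strategy-proofness:} $\varphi_i(R)\ R_i\ \varphi_i(R_i',R_{-i})$.

\head{Equal treatment:} $R_i=R_j$ implies $\varphi_i(R)\ I_i\ \varphi_j(R)$.

\head{Same-sidedness:} For each $\ell\in L$, $\sum_jp^\ell(R_j)\ge1$ implies $\varphi_i^\ell(R)\le p^\ell(R_i)$, and $\sum_jp^\ell(R_j)\le1$ implies $\varphi_i^\ell(R)\ge p^\ell(R_i)$.

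\head{Unanimity:} $\sum_jp(R_j)=\Omega$ implies $\varphi_i(R)=p(R_i)$.

\head{Own-peak-onliness:} $p(R_i')=p(R_i)$ implies $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.

\head{Non-bossiness:} $\varphi_i(R_i',R_{-i})=\varphi_i(R)$ implies $\varphi(R_i',R_{-i})=\varphi(R)$.

\medskip
The \emph{option set} of agent $i$ is $O_i^\varphi(R_{-i})\equiv\{\varphi_i(R_i,R_{-i}):R_i\in\mathcal D\}$. Her \emph{residual} is the bundle $r_i$ with $r_i^\ell\equiv\max\{0,1-\sum_{j\ne i}p^\ell(R_j)\}$.

\begin{lemma}\label{lem:star}
Let $\varphi$ be strategy-proof and same-sided. Then $\varphi_i(R)$ is between $r_i$ and $p(R_i)$. Moreover, $O_i^\varphi(R_{-i})$ is closed and contains every bundle between $r_i$ and any of its elements.
\end{lemma}

\begin{proof}
The first claim follows from same-sidedness, applied to all agents, and feasibility. An agent whose peak is in the closure of her option set must receive that peak, so the set is closed.

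Let $y$ be an option and let $x$ be between $r_i$ and $y$. Consider a loss with peak $x$ that equals $\|\cdot-x\|_2^2$ plus a piecewise linear term in each good. Give that term slope $k$ on the side of $x^\ell$ containing $r_i^\ell$, if $r_i^\ell\ne x^\ell$, and slope $1$ elsewhere. The resulting allotment $x^k$ is between $r_i$ and $x$, so its loss is at least $k\|x^k-x\|_1$. The loss of $y$ does not depend on $k$. Hence $x^k\to x$, and $x$ is an option.
\end{proof}

\section{The multidimensional uniform rule}\label{sec:uniform}

\noindent\textbf{Multidimensional uniform rule, $\boldsymbol u$:} For each $R\in\mathcal D^n$, $i\in N$ and $\ell\in L$,
\[
u_i^\ell(R)\equiv\begin{cases}
\min\{p^\ell(R_i),\lambda^\ell\}&\text{if }\sum_jp^\ell(R_j)\ge1,\\
\max\{p^\ell(R_i),\lambda^\ell\}&\text{otherwise,}
\end{cases}
\]
where $\lambda^\ell$ makes the amounts of good $\ell$ add up to one.

\medskip
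Each option set of $u$ is a product of intervals, or \emph{box}, and the agent receives the point of the box that is nearest to her peak in every coordinate. Thus $u$ is strategy-proof. It is plainly same-sided and satisfies equal treatment.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $l\ge1$ and $\mathcal A\subseteq\mathcal D\subseteq\mathcal R$. The multidimensional uniform rule is the only rule on $\mathcal D$ that satisfies strategy-proofness, same-sidedness and equal treatment.
\end{theorem}

\begin{proof}
See Appendices \ref{app:reduction}--\ref{app:induction}.
\end{proof}

The idea is to single out one good and regard the distance to the peak in the other goods as money. If agents refuse to give up more than a little of the chosen good, equal treatment forces it to be allocated almost uniformly. This tells us who is rationed. Total money is fixed by same-sidedness, and we deduce that option sets offer no trade-off between the good and money, apart from some boundary cases. An agent's willingness to trade is then irrelevant, and the restriction on preferences can be lifted one agent at a time.

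\begin{remark}[A comparison with earlier characterizations]
For $l=1$, Theorem \ref{thm:main} is the characterization of \cite{Ching94}, and for $n=2$ it is that of \cite{Amoros02}. Anonymity and no-envy each imply equal treatment, so either may replace it. The no-envy version is the result of \cite{Adachi10}. Lemma 1 in \cite{Morimoto13} states that strategy-proof, unanimous and non-bossy rules are same-sided. Theorem \ref{thm:main} shows that non-bossiness is needed nowhere else in their characterization.
\end{remark}

\begin{remark}[Independence of axioms]
Equal division violates only same-sidedness. Serving the agents in a fixed order, with the last one taking what is left, violates only equal treatment. Dividing each good in proportion to the peaks, and equally if all are zero, violates only strategy-proofness.
\end{remark}

The next example shows that, without non-bossiness, unanimity cannot in general replace same-sidedness.

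\begin{example}\label{ex:unanimity}
Let $n\ge4$ and $l\ge2$. Call an agent \emph{flagged} if her peak amounts of goods $1$ and $2$ are $1/n$ and $1$. Let $\varphi$ agree with $u$, except that good $1$ is divided equally when at least two agents are flagged. The rule is anonymous. It is unanimous because two flags create excess demand for good $2$.

An agent facing two or more flags receives $1/n$ of good $1$ and her uniform amounts of the other goods, whatever she reports. Any other agent receives her uniform allotment, even if her own flag is the second one, since $u$ also gives $1/n$ to a peak of $1/n$. So $\varphi$ is strategy-proof. It differs from $u$ when the peaks for good $1$ are $(0,2/n,1/n,\dots,1/n)$ and two agents are flagged.\hfill$\Diamond$
\end{example}

Without equal treatment, trade-offs between goods can occur.

\begin{example}\label{ex:tradeoff}
Let $n=3$ and $l=2$, and write $p_i\equiv p(R_i)$. Let $t=t(R_1)\in[0,1]$ maximize agent $1$'s welfare from her best bundle $x\le(t,1-t)$. Give her
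\begin{align*}
x_1^1&=\min\bigl\{p_1^1,\max\{1-p_2^1,\min\{t,p_3^2\}\}\bigr\},\\
x_1^2&=\min\bigl\{p_1^2,\max\{1-p_3^2,\min\{1-t,p_2^1\}\}\bigr\}.
\end{align*}
The rest of good $1$ goes to agent $2$ up to her peak, and then to agent $3$. The rest of good $2$ goes to agent $3$ up to her peak, and then to agent $2$. The last agent in line receives a positive amount only if the other two receive their peak amounts, so the rule is same-sided.

If $1-p_2^1\le p_3^2$, convexity implies that agent $1$ gets her best bundle among those below $(s,1-s)$ for some $s\in[1-p_2^1,p_3^2]$. Otherwise she gets her best bundle below $(1-p_2^1,1-p_3^2)$. Agent $2$ gets $\min\{p_2^1,1-\min\{p_1^1,t,p_3^2\}\}$ of good $1$ and $\max\{0,1-p_1^2-p_3^2\}$ of good $2$, and agent $3$ is in a symmetric position. Hence the rule is strategy-proof. When all peaks are $(1,1)$, agent $1$ receives $(t,1-t)$, so the rule is not own-peak-only.\hfill$\Diamond$
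\end{example}

\section{Pareto-undominated strategy-proof rules}\label{sec:undominated}

Write $\psi\succcurlyeq\varphi$ if $\psi_i(R)\ R_i\ \varphi_i(R)$ for every profile $R$ and agent $i$. Same-sided allocations may leave gains from trade across goods unexploited. The next theorem says that, starting from an own-peak-only rule, no strategy-proof rule can realize any of these gains without hurting someone at some profile.

\begin{theorem}\label{thm:undominated}
Let $\varphi$ be a strategy-proof, same-sided and own-peak-only rule on $\mathcal D$. If $\psi$ is a strategy-proof rule on $\mathcal D$ and $\psi\succcurlyeq\varphi$, then $\psi=\varphi$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:undominated}.
\end{proof}

\begin{corollary}
A rule on $\mathcal D$ satisfying strategy-proofness, same-sidedness and equal treatment is not dominated by any other strategy-proof rule.
\end{corollary}

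\begin{remark}
For two agents, \citet[Theorem 3]{Anno13} reach the conclusion of Theorem \ref{thm:undominated} without assuming that $\varphi$ is own-peak-only. For any number of agents, \citet[Theorem 1]{Bonifacio25} assumes that $\varphi$ is strategy-proof, unanimous and replacement monotonic, and that $\psi$ is own-peak-only. His Lemmata 4 and 10 show that such a $\varphi$ is same-sided and own-peak-only. Theorem \ref{thm:undominated} therefore applies to all of his rules, including the multidimensional sequential rules.
\end{remark}

\section{Final Comments}\label{sec:final}

The characterization of the uniform rule by Sprumont and Ching survives the passage to several commodities, for any number of agents, once efficiency is imposed commodity by commodity. Non-bossiness, no-envy, replacement monotonicity and dependence on peaks alone are all consequences of the three axioms.

Two related questions are not settled here. Example \ref{ex:unanimity} does not decide whether unanimity suffices with three agents or with one commodity. Nor do we decide whether being undominated among strategy-proof and own-peak-only rules, together with equal treatment, characterizes $u$ \citep[Remark 8]{Bonifacio25}.

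\begin{thebibliography}{99}

\bibitem[Adachi(2010)]{Adachi10}
\textsc{Adachi, T.} (2010): ``The uniform rule with several commodities: a generalization of Sprumont's characterization,'' \emph{Journal of Mathematical Economics}, 46, 952--964.

\bibitem[Amor\'os(2002)]{Amoros02}
\textsc{Amor\'os, P.} (2002): ``Single-peaked preferences with several commodities,'' \emph{Social Choice and Welfare}, 19, 57--67.

\bibitem[Anno and Sasaki(2013)]{Anno13}
\textsc{Anno, H. and H. Sasaki} (2013): ``Second-best efficiency of allocation rules: strategy-proofness and single-peaked preferences with multiple commodities,'' \emph{Economic Theory}, 54, 693--716.

\bibitem[Barber\`a and Peleg(1990)]{BarberaPeleg90}
\textsc{Barber\`a, S. and B. Peleg} (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7, 31--38.

\bibitem[Bonifacio(2025)]{Bonifacio25}
\textsc{Bonifacio, A. G.} (2025): ``Pareto-undominated strategy-proof rules in economies with multidimensional single-peaked preferences,'' arXiv:2502.17682.

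\bibitem[Chen(2026)]{Chen26}
\textsc{Chen, S.} (2026): ``Individual incentives and uniform gains under symmetric constraints,'' arXiv:2611.12151.

\bibitem[Ching(1994)]{Ching94}
\textsc{Ching, S.} (1994): ``An alternative characterization of the uniform rule,'' \emph{Social Choice and Welfare}, 11, 131--136.

\bibitem[Gottlieb(1966)]{Gottlieb66}
\textsc{Gottlieb, D. H.} (1966): ``A certain class of incidence matrices,'' \emph{Proceedings of the American Mathematical Society}, 17, 1233--1237.

\bibitem[Green and Laffont(1979)]{GreenLaffont79}
\textsc{Green, J. and J.-J. Laffont} (1979): \emph{Incentives in Public Decision-Making}, North-Holland.

\bibitem[Morimoto et~al.(2013)]{Morimoto13}
\textsc{Morimoto, S., S. Serizawa, and S. Ching} (2013): ``A characterization of the uniform rule with several commodities and agents,'' \emph{Social Choice and Welfare}, 40, 871--911.

\bibitem[Sprumont(1991)]{Sprumont91}
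\textsc{Sprumont, Y.} (1991): ``The division problem with single-peaked preferences: a characterization of the uniform allocation rule,'' \emph{Econometrica}, 59, 509--519.

\bibitem[Thomson(2016)]{Thomson16}
\textsc{Thomson, W.} (2016): ``Non-bossiness,'' \emph{Social Choice and Welfare}, 47, 665--696.

\bibitem[Walker(1980)]{Walker80}
\textsc{Walker, M.} (1980): ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, 48, 1521--1540.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Reduction of Theorem \ref{thm:main} to test preferences}\label{app:reduction}

Fix a rule $\varphi$ with the three properties and a profile $R^0\in\mathcal D^n$. We must show that $\varphi(R^0)=u(R^0)$. Let $D$ be the rational span of $1$ and the coordinates of the peaks of $R^0$. It is countable and dense in $\mathbb R$.

An \emph{$\ell$-test} consists of a good $\ell$, a peak $p\in(D\cap(0,1))^l$, a rational \emph{window} $\eta\in(0,1]$, an integer $a$, and a \emph{label} $s\in\{1,\dots,3n\}$. Given numbers $\tau_1,\dots,\tau_{3n}\in[1,2]$, its \emph{weight} is $w\equiv2^a\tau_s$ and its loss is
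\[
w\,|x^\ell-p^\ell|+\frac l\eta\max\{0,|x^\ell-p^\ell|-\eta\}+\sum_{m\ne\ell}|x^m-p^m|.
\]
A \emph{type} of agent $i$ is either $R_i^0$ or a test. A profile of types is \emph{admissible} if its tests have distinct labels.

Tests need not be strictly convex, so we extend the rule to them by taking limits. We choose the numbers $\tau_s$ so as to avoid certain ties.

\begin{lemma}\label{lem:limit}
There are numbers $\tau_s\in[1,2]$ and, for each profile of types $t$, an allocation $f(t)$ and sets $O_i(t_{-i})\subseteq X$ such that:
\begin{enumerate}[(i)]
\item $f(R^0)=\varphi(R^0)$; $f$ is same-sided; agents reporting the same test have the same loss; $f_i(t)$ is a best element of $O_i(t_{-i})$ for $t_i$; and $f$ and the sets $O_i$ satisfy the conclusions of Lemma \ref{lem:star}.
\item Let $t$ be admissible, let $t_i$ be a test with peak $p$, and delete from its loss the terms involving some good $m$. All minimizers of this reduced loss on $O_i(t_{-i})$ have the same value of $\sum_{m'\ne m}|x^{m'}-p^{m'}|$.
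\end{enumerate}
\end{lemma}

\begin{proof}
Given $k\ge1$ and $\tau\in[1,2]^{3n}$, add $\|x-p\|_2^2/k$ to the loss of each test. This gives preferences in $\mathcal A$, for which $\varphi$ determines allocations $f^{k,\tau}(t)$ and option sets $O_i^{k,\tau}(t_{-i})$.

Part (ii) is trivial if $t_i$ is an $m$-test. Enumerate the other triples $(t,i,m)$ in (ii) by $\nu=1,2,\dots$. For the $\nu$th triple, let $t_i$ be an $\ell$-test with integer $a$ and label $s$. For $y\in[0,3]$, let $g_\nu(y)$ be $2^{-a}$ times the minimum on $O_i^{k,\tau}(t_{-i})$ of the reduced loss with weight $2^ay$. This function is concave, with slopes in $[0,1]$. By admissibility, it does not depend on $\tau_s$. Put
\[
\delta_{\nu,h}\equiv2g_\nu(\tau_s)-g_\nu(\tau_s-2^{-h})-g_\nu(\tau_s+2^{-h})\ge0 .
\]
Draw the coordinates of $\tau$ independently and uniformly from $2^{-k}\mathbb Z\cap[1,2)$. For $1\le h\le k$, telescoping in $\tau_s$ shows that the mean of $\delta_{\nu,h}$ is at most $4^{-h}$. So the mean of $\sum_\nu\sum_{h\le k}2^{-\nu}3^h\delta_{\nu,h}$ is at most $3$. Choose $\tau^k$ at which this sum is at most $3$.

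There are countably many profiles. Along a subsequence, therefore, $\tau^k$, all the allocations, and all the option sets (in the Hausdorff metric) converge. Call the limits $\tau$, $f$ and $O_i$. The properties in (i) pass to the limit.

The limiting functions $g_\nu$ satisfy $\delta_{\nu,h}\le3\cdot2^\nu3^{-h}=o(2^{-h})$, so $g_\nu$ is differentiable at $\tau_s$. Every minimizer $x$ gives a supporting line there with slope $|x^\ell-p^\ell|$. Thus all minimizers have the same $|x^\ell-p^\ell|$. They also have the same reduced loss, and (ii) follows.
\end{proof}

\begin{proposition}\label{prop:key}
Let $B\subseteq N$ and $A\equiv N\setminus B$. Consider the admissible profiles in which each $j\in B$ reports $R_j^0$ and each $i\in A$ reports a test. If $f_j=u_j$ at all these profiles for all $j\in B$, then $f=u$ at all these profiles.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Proposition \ref{prop:key}]
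We show by induction on $|B|$ that $f=u$ at the profiles of Proposition \ref{prop:key}. It suffices to check the hypothesis of the proposition, which is vacuous for $B=\emptyset$.

Let $t$ be such a profile and let $j\in B$. By induction, $j$ receives her uniform allotment whenever she switches to a test with an unused label. These allotments are dense in her box under $u$, so $O_j(t_{-j})$ contains that box. It contains no other bundle $x$, since a test with peak close to $x$ would prefer $x$ to the whole box. Hence $f_j(t)=u_j(t)$.

Taking $B=N$ gives $\varphi(R^0)=f(R^0)=u(R^0)$.
\end{proof}

\subsection{Notation for the proof of Proposition \ref{prop:key}}

If $|A|\le1$, the proposition follows from feasibility, so let $|A|\ge2$. The goods play symmetric roles, and we only treat good $1$. From now on $p_i$ and $r_i$ denote peak and residual amounts of good $1$, and $p_i'$ is the peak in the remaining goods. Distances in those goods are measured in $\|\cdot\|_1$.

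A \emph{point} is a vector $p\in[0,1]^N$ that agrees with the peak amounts of $R^0$ on $B$ and has $0<p_i<1$ on $A$. Write $z(p)\equiv\sum_jp_j-1$, let $u(p)$ be the uniform division of good $1$, and let $e\equiv(1/n,\dots,1/n)$. If $z(p)\ge0$, put $\lambda(p)\equiv\max_ju_j(p)$, so that $u_j(p)=\min\{p_j,\lambda(p)\}$. We use the following elementary facts.
\begin{itemize}
\item Moving one peak by $\delta$ moves each uniform share by at most $|\delta|$.
\item The share $u_j$ is nondecreasing in $p_j$ and is at least $\min\{p_j,1/n\}$.
\item On $\{z\ge0\}$, $\lambda$ is nonincreasing, and $u$ does not change when a peak moves within $[\lambda,1]$.
\end{itemize}

For a profile $t$ and $i\in A$, let $J_i$ be the projection of $O_i(t_{-i})$ on good $1$. It is a compact interval containing $r_i$. Put
\[
b_i\equiv\max J_i,\qquad Y_i(\xi)\equiv\{y:(\xi,y)\in O_i(t_{-i})\}.
\]
By Lemma \ref{lem:limit}(i), the slice $Y_i(\xi)$ weakly shrinks as $\xi$ moves away from $r_i$. Write $f_i(t)=(\xi_i,y_i)$ and $d_i\equiv\|y_i-p_i'\|_1$. Let $c_i$ be the element of $J_i$ nearest to $p_i$, and call $\sigma_i\equiv|c_i-\xi_i|$ the \emph{sacrifice} of $i$. When $z\ge0$,
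\[
r_i\le\xi_i\le c_i=\min\{p_i,b_i\}.
\]
The hypothesis of the proposition and same-sidedness give
\begin{equation}\label{eq:budget}
\sum_{i\in A}\xi_i=\sum_{i\in A}u_i,\qquad\qquad
\sum_{i\in A}d_i=\sum_{\ell\ge2}\Bigl|\sum_{i\in A}(u_i^\ell-p_i^\ell)\Bigr| .
\end{equation}
In particular, $\sum_Ad_i$ depends only on the peaks in goods other than $1$.

\head{Mirror convention.} Each definition and argument for $z\ge0$ has a mirror image for $z\le0$, obtained by reversing the order on amounts of good $1$. There $\lambda$ is the smallest share, and $[\min J_i,r_i]$ replaces $[r_i,b_i]$. All statements below include their mirror images. The only asymmetry is that, for $i\in A$, $r_i$ may equal $0$ but never equals $1$. It is dealt with in Lemma \ref{lem:S}.

\begin{lemma}\label{lem:basic}
Let $i$ report a test.
\begin{enumerate}[(i)]
\item If it is a $1$-test, then $\sigma_i\le\min\{l/w,2\eta\}$ and $d_i=\dist(p_i',Y_i(\xi_i))$.
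\item There is no $\xi\ne\xi_i$ between $\xi_i$ and $c_i$ with $Y_i(\xi)=Y_i(\xi_i)$.
\item Suppose that $r_i\le\alpha<\beta\le b_i$ and $Y_i(\alpha)\ne Y_i(\beta)$. Then some permitted $p_i'$ is strictly closer to $Y_i(\alpha)$ than to $Y_i(\beta)$. A $1$-test with this $p_i'$, with $p_i\ge\beta$, with window at least $p_i-\alpha$, and with small enough weight receives $\xi_i<\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Moving from $\xi_i$ to $c_i$ saves at least $w\sigma_i+(l/\eta)\max\{0,\sigma_i-\eta\}$ in good $1$ and costs less than $l$ in the other goods. The formula for $d_i$ holds because $y_i$ is optimal in its slice.

(ii) Otherwise $(\xi,y_i)$ would be a better option.

(iii) The slices are closed and nested, and the permitted peaks are dense. Relative to any amount in $[\beta,p_i]$, choosing $\alpha$ costs at most $w$ in good $1$, and it saves at least a fixed positive amount in the other goods.
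\end{proof}

Let $M\subseteq A$. An \emph{$M$-profile} is a profile as in Proposition \ref{prop:key} in which all agents of $A\setminus M$ report $1$-tests. An \emph{$M$-sequence for $p$} is a sequence of $M$-profiles in which the peak amounts of good $1$ tend to the point $p$ and the windows of the agents in $A\setminus M$ tend to zero. All other parameters are unrestricted.

Once $M$ is fixed, a statement holds \emph{near $p$} if it eventually holds along every $M$-sequence for $p$. Equivalently, for some $\varepsilon>0$, it holds at all $M$-profiles with peak amounts within $\varepsilon$ of $p$ and windows on $A\setminus M$ at most $\varepsilon$.

\begin{definition}
Let $z(p)\ge0$. Agent $i\in A$ is \textbf{flat at $p$} if there is $\rho>0$ such that, near $p$, the slice $Y_i(\cdot)$ is constant on $[r_i,b_i]\cap[u_i(p)-\rho,u_i(p)+\rho]$.
\end{definition}

Flatness concerns only the reports of the other agents. So it depends on $p$ only through $p_{-i}$ and $u_i(p)$, and it means the same for $M$ and for $M\setminus\{i\}$.

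We prove the following three statements by induction on $|M|$.
\begin{description}
\item[$\mathrm S(M)$:] For every point $p$ and $i\in M$, $\sigma_i\to0$ along every $M$-sequence for $p$. If $u(p)\ne e$, then $\sigma_i=0$ near $p$.
\item[$\mathrm U(M)$:] For every point $p$ and $i\in A$, $\xi_i\to u_i(p)$ along every $M$-sequence for $p$.
\item[$\mathrm F(M)$:] Every agent in $A$ is flat at every point $p$ with $u(p)\ne e$.
\end{description}
Proposition \ref{prop:key} follows by applying $\mathrm U(A)$ to constant sequences.

\subsection{Two auxiliary results}

A \emph{cube} is a product of two-element sets. The \emph{alternating sum} of a function on a cube adds its values with opposite signs at adjacent vertices. It vanishes if the function is independent of one of the variables.

The first lemma says that the total shortfall of a group cannot jump when the other agents' peaks move slowly. Let $(t^k)$ be a sequence of $A$-profiles whose peak amounts tend to $p$, and let $K\subseteq A$. A \emph{$\mu$-grid below $p$} is a set $\Gamma$ of points in which each coordinate $j\in K$ ranges over a finite set $\Gamma_j$ and the other coordinates are those of $p$. We require that $\max\Gamma_j=p_j$, that the other elements of $\Gamma_j$ lie in $D$, and that consecutive elements differ by at most $\mu$.

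For $v\in\Gamma$, obtain $t^k(v)$ from $t^k$ by resetting to $v_j$ the peak amount of each $j$ with $v_j\ne p_j$. Passing to a subsequence, let $\bar\xi(v)$ be the limit of $\xi(t^k(v))$. By \eqref{eq:budget},
\[
\Phi(v)\equiv\sum_{i\in A\setminus K}\bigl(u_i(v)-\bar\xi_i(v)\bigr)=\sum_{j\in K}\bigl(\bar\xi_j(v)-u_j(v)\bigr).
\]

\begin{lemma}\label{lem:gap}
Let $c>n2^n\mu$. Suppose that, at every $v\in\Gamma$ with $z(v)>0$:
\begin{enumerate}[(a)]
\item the sacrifices of the agents in $K$ tend to zero;
\item $|\bar\xi_j(v)-u_j(v)|\le\mu$ for each $j\in K$ with $v_j=\min\Gamma_j$;
\item if $\Phi(v)\ne0$, then $\Phi(v)\ge c$ and $z(v)\ge c$.
\end{enumerate}
Then $\Phi(v)=0$ at every such $v$.
\end{lemma}

\begin{proof}
Otherwise take a coordinatewise minimal counterexample $v$. Form the cube in which each $j\in K$ with $v_j>\min\Gamma_j$ either stays at $v_j$ or moves one step down. Every vertex has $z\ge c-n\mu>0$. By minimality, the alternating sum of $\Phi$ is $\Phi(v)\ge c$.

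Along an edge in direction $j$, the number $b_j$ is fixed. By (a), both $\bar\xi_j$ and $u_j$ rise along that edge by an amount in $[0,\mu]$. So $\bar\xi_j-u_j$ contributes at most $2^n\mu$ to the alternating sum. By (b), the same bound holds for the agents of $K$ who do not move. Hence $c\le n2^n\mu$, a contradiction.
\end{proof}

The second lemma expresses the conflict between payments and budget balance. A sum of functions, each of which omits one variable, cannot have an upward kink along the market-clearing hyperplane.

\begin{lemma}\label{lem:kink}
Let $F$ be a bounded function on the rational points $(x,\theta)$ of an open box centered at $0\in\mathbb R^d\times\mathbb R$. Put $z\equiv\theta+\sum_ix_i$, and let $G$ be defined where $z>0$. Suppose that:
\begin{enumerate}[(a)]
\item $F\ge0$, and $F=0$ where $z=0$;
\item $F=g+\sum_{i=1}^dg_i$, where all terms are bounded, $g_i$ is independent of $x_i$, and $|g(x,\theta+\delta)+g(x,\theta-\delta)-2g(x,\theta)|\le C\delta^2$ for some constant $C$;
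\item where $z>0$, we have $0\le G\le F$, the ratio $G/z$ is nonincreasing in $\theta$, and for each $\gamma>0$ there is a constant $C_\gamma$ with $F\le\gamma+C_\gamma G$.
\end{enumerate}
Then $G(0,\theta)=0$ for all $\theta>0$ in the box.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$, then $G(\delta)\le F(\delta)+F(-\delta)-2F(0)\le C\delta^2$. Since $G(\theta)/\theta$ is nonincreasing, $G=0$.

For a bounded function $h$ on $\mathbb Q$ with bounded support, let $\int h$ be the limit of $\frac1{k!}\sum_{y\in\mathbb Z/k!}h(y)$ along a fixed free ultrafilter. This Banach-type integral is linear, positive and invariant under rational translations. It agrees with the usual integral on continuous functions.

Let $d\ge1$, and write $x=(x',y)$ and $z'\equiv\theta+\sum_{i<d}x_i$. Take a rational $c>0$ much smaller than the box, and a smooth $\omega\ge0$ supported in $(c,2c)$ with integral one. Define
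\[
\widetilde F(x',\theta)\equiv\int\omega(y)F(x',y,\theta-y)\,dy,
\]
and define $\widetilde G$ likewise. These functions satisfy (a) and (c) with $d-1$ variables. They also satisfy (b). Indeed, translation invariance moves second differences in $\theta$ of $\int\omega(y)g_d(x',\theta-y)\,dy$ onto $\omega$, so this term can be included in $g$. Applying the induction hypothesis around each origin $(x',-\sum_{i<d}x_i)$, we find that $\widetilde G=0$ when $x'$ is small and $z'=c/2$.

Now let $x'$ be small and $|z'|<c/2$. For $y\in(c,2c)$, the point $(x',y,\theta)$ has $z\in(c/2,5c/2)$. So $G$ there is at most five times its value at the point with the same $(x',y)$ and $z=c/2$. Hence $\int\omega(y)G(x',y,\theta)\,dy=0$. By (c), the same holds for $F$, and therefore
\[
F(x',0,\theta)=F(x',0,\theta)-\int\omega(y)F(x',y,\theta)\,dy .
\]
The term $g_d$ cancels on the right. Thus the restrictions of $F$ and $G$ to $y=0$ satisfy (a)--(c) with $d-1$ variables on a smaller box. By induction, $G(0,\theta)=0$ for small $\theta>0$. Monotonicity of $G/z$ extends this to all $\theta>0$.
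\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{app:induction}

Fix $M\subseteq A$, and assume that $\mathrm S$, $\mathrm U$ and $\mathrm F$ hold for all proper subsets of $M$. In particular, the members of $M$ are flat at all points with $u(p)\ne e$.

\begin{lemma}\label{lem:S}
$\mathrm S(M)$ holds.
\end{lemma}

\begin{proof}
Let $i\in M$ and take an $M$-sequence for a point $v$. Replacing $i$'s types by $1$-tests with the same peaks and labels and with vanishing windows leaves $c_i$ unchanged. So $c_i\to u_i(v)$, by $\mathrm U(M\setminus\{i\})$ and Lemma \ref{lem:basic}(i).

We first show that every limit point $\xi^*$ of $\xi_i$ is $u_i(v)$ or $0$. Pass to a subsequence with $z\ge0$ throughout or $z\le0$ throughout. In the first case $r_i(v)\le\xi^*\le u_i(v)$. Suppose that $0<\xi^*<u_i(v)$, and let $v'\equiv(\xi^*,v_{-i})$. Then $z(v')\ge0$ and $u_i(v')=\xi^*<\lambda(v)\le\lambda(v')$, so $u(v')\ne e$. Flatness of $i$ at $v'$ contradicts Lemma \ref{lem:basic}(ii). In the second case $\xi^*\le r_i(v)<1$, so the mirror argument gives $\xi^*=u_i(v)$.

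Next we exclude the limit $0$. Suppose that $\xi_i\to0$ along an $M$-sequence for $p$, for some $i\in M$. Let $c\equiv\min\{1/n,\min_{j\in M}p_j\}$ and $K\equiv A\setminus M$. Take a $\mu$-grid below $p$ with $n2^n\mu<c$ and $\min\Gamma_j\le\mu$ for all $j\in K$.

Conditions (a) and (b) of Lemma \ref{lem:gap} follow from Lemma \ref{lem:basic}(i) and same-sidedness. For each $j\in M$, $\bar\xi_j(v)$ is $u_j(v)$ or $0$. If it is $0$, then $j$ contributes $u_j(v)\ge c$ to $\Phi(v)$. Also $r_j(v)=0$, so $z(v)\ge p_j\ge c$. This verifies (c), and shows that $z(p)>0$ and $\Phi(p)>0$, contrary to Lemma \ref{lem:gap}.

Thus $\xi_i$ and $c_i$ both tend to $u_i(p)$. If $u(p)\ne e$, flatness at $p$ and Lemma \ref{lem:basic}(ii) give $\sigma_i=0$ near $p$.
\end{proof}

\begin{lemma}\label{lem:U}
$\mathrm U(M)$ holds.
\end{lemma}

\begin{proof}
It suffices to show that each $M$-sequence $(t^k)$ for $p$ has a subsequence with the required limit. We may assume that $z\ge0$ throughout and that the labels do not change. There are $m\ge2n$ unused labels.

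Choose $\pi\in D$ with $\max_Ap_i<\pi<1$. For $H\subseteq A$, assign distinct unused labels to the members of $H$. Replace their types in $t^k$ by $1$-tests with peak $(\pi,\frac12,\dots,\frac12)$, window $1/k$ and integer $a=k$. This gives an $M$-sequence for a point $p^H$. All sacrifices tend to zero along it, by Lemmata \ref{lem:basic}(i) and \ref{lem:S}. Pass to a subsequence along which all the numbers $b_i$ converge, for all $H$ and all labelings.

We show by downward induction on $|H|$ that $\xi_i\to u_i(p^H)$ for all $i\in A$ and all labelings. The case $H=\emptyset$ is the lemma. An agent $i\in A\setminus H$ can join $H$ with a fresh label, so $\min\{\pi,b_i\}\to u_i(p^{H\cup\{i\}})$. Hence
\[
\xi_i\to\min\{p_i,u_i(p^{H\cup\{i\}})\}=u_i(p^H).
\]
For $i\in H$, put $g_i\equiv\lim\min\{\pi,b_i\}-u_i(p^H)$. This number depends only on the labels of $H\setminus\{i\}$, and $\sum_Hg_i=0$ by \eqref{eq:budget}. We must show that each $g_i$ is zero, and we may assume that $h\equiv|H|\ge2$.

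Let $i\in H$ copy the test of another member $j\in H$, whose label is $s$. This profile is not admissible, but Lemmata \ref{lem:limit}(i) and \ref{lem:basic}(i) still apply. The two agents have equal losses, receive at most $\pi$, and have weights tending to infinity. So their amounts of good $1$ have the same limit. Consequently, $g_i$ when $j$ holds $s$ equals $g_j$ when $i$ holds $s$, the other labels being fixed.

Such moves of a label to the vacant agent connect any two placements of the same $h-1$ labels on $H$. Thus $g_i=g(Q)$ depends only on the set $Q$ of labels held by $H\setminus\{i\}$. Moreover, $\sum_{s\in Q'}g(Q'\setminus\{s\})=0$ for every set $Q'$ of $h$ unused labels. As in \cite{Gottlieb66}, this forces $g=0$. Indeed, expanding squares gives
\[
\sum_{|Q'|=h}\Bigl(\sum_{s\in Q'}g(Q'\setminus\{s\})\Bigr)^2
=\sum_{|Q''|=h-2}\Bigl(\sum_{s\notin Q''}g(Q''\cup\{s\})\Bigr)^2+(m-2h+2)\sum_Qg(Q)^2,
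\]
and $m-2h+2>0$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $z(p)\ge0$, $u(p)\ne e$ and $i\in A$.
\begin{enumerate}[(i)]
\item If $i\in M$, then near $p$ we have $d_i=h_i$, where $h_i$ is a function of the profile that does not depend on $i$'s peak amount of good $1$.
\item Near $p$, $b_i$ is above $i$'s reported peak amount if $p_i<\lambda(p)$, and below it if $p_i>\lambda(p)$.
\item If $i$ is flat at $p$, then $\sigma_i=0$ at the profiles near $p$ with $z\ge0$. The converse holds if $p_i<\lambda(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $\mathrm S(M)$, agent $i$ makes no sacrifice near $p$, even if she switches to a $1$-test with window $1$. Lemma \ref{lem:basic}(iii) gives $Y_i(\xi_i)=Y_i(c_i)=Y_i(r_i)$, and this slice contains all the others. So $f_i(t)$ minimizes on $O_i(t_{-i})$ her loss with good $1$ deleted. Let $h_i$ be the common value in Lemma \ref{lem:limit}(ii).

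(ii) If $p_i<\lambda(p)$, the uniform rule also grants $i$ a slightly larger peak amount. Apply $\mathrm U(M)$ to that report. If $p_i>\lambda(p)$, then $c_i=\xi_i+\sigma_i\to\lambda(p)<p_i$.

(iii) Both $\xi_i$ and $c_i$ tend to $u_i(p)$, so the first claim follows from Lemma \ref{lem:basic}(ii). For the converse, let $\varepsilon$ be a small constant as in the definition of ``near $p$''. Suppose that the slices differ somewhere in $[r_i,b_i]$ within $\varepsilon/4$ of $p_i$. Lemma \ref{lem:basic}(iii) then yields a positive sacrifice, with a peak amount in $(p_i+\varepsilon/4,p_i+\varepsilon/2)$ and a window in $[3\varepsilon/4,\varepsilon]$. This is a contradiction.
\end{proof}

For a point $p$ with $z(p)\ge0$, write from now on
\[
q\equiv u(p),\qquad\lambda\equiv\lambda(p),\qquad T\equiv\{j\in N:q_j=\lambda\},\qquad S\equiv T\cap A .
\]
The next lemma removes isolated failures of flatness.

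\begin{lemma}\label{lem:thin}
Let $q\ne e$, $|T|\ge2$ and $i\in A\setminus T$. Suppose that, for some $\rho>0$, agent $i$ is flat at every point $v$ with $z(v)\ge0$ such that:
\begin{enumerate}[(a)]
\item $p_i<v_i<p_i+\rho$, $\ \lambda-\rho\le v_j\le p_j$ for $j\in S$, and $v_j=p_j$ for all other $j$;
\item either $v_S=p_S$, or the coordinates of $v_T$ are not all equal.
\end{enumerate}
Then $i$ is flat at $p$.
\end{lemma}

\begin{proof}
We may assume that $i\notin M$. Shrink $\rho$ so that $p_j<\lambda-\rho$ for $j\notin T$, and so that $u\ne e$ on the compact set
\[
W\equiv\bigl\{v:\ z(v)\ge0,\ \ p_i\le v_i\le p_i+\rho/4,\ \text{ and the other coordinates are as in (a)}\bigr\}.
\]
On $W$ we have $\lambda(v)\ge\lambda-\rho/4$. By $\mathrm S(M)$, Lemma \ref{lem:near}(ii) and compactness, there is $\eta_0>0$ with the following property. Take any $M$-profile with peak amounts within $\eta_0$ of some $v\in W$ and windows on $A\setminus M$ at most $\eta_0$. Then the members of $M$ make no sacrifice, and $b_j$ exceeds the reported peak amount of each $j\in A$ with $v_j\le\lambda-\rho/2$.

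Choose $0<c<\min\{\rho/4,\eta_0/3\}$ with $p_i+c\in D$. If $i$ is not flat at $p$, there is an $M$-sequence for $p$ in which her slices differ at amounts $\alpha_k<\beta_k$ of $[r_i,b_i]$ that tend to $p_i$. Replace her type by the test of Lemma \ref{lem:basic}(iii), with peak amount $p_i+c$ and a fixed window in $[2c,3c]$. She then receives less than $\beta_k$.

Apply the grid construction to this sequence, with $K=S$ and $n2^n\mu<c$. Take $\min\Gamma_j\in[\lambda-\rho,\lambda-\rho/2]$, and choose all new grid values different from each other and from the coordinates of $p$. Every grid point then satisfies (b).

Let $v\in\Gamma$ have $z(v)>0$, so that $v\in W$. All sacrifices other than $i$'s tend to zero. Each $j\in A\setminus\{i\}$ with $v_j\le\lambda-\rho/2$ has $\bar\xi_j(v)=v_j=u_j(v)$. This gives (a) and (b) of Lemma \ref{lem:gap}, and shows that $\Phi(v)=p_i+c-\bar\xi_i(v)$.

We cannot have $p_i<\bar\xi_i(v)<p_i+c$, because flatness at $(\bar\xi_i(v),v_{-i})$ would contradict Lemma \ref{lem:basic}(ii). So either $\Phi(v)=0$ or $r_i(v)\le\bar\xi_i(v)\le p_i$. In the latter case $\Phi(v)\ge c$ and $z(v)\ge c$. Lemma \ref{lem:gap} therefore applies. But at the top of the grid $z>0$ and $\bar\xi_i\le p_i$, a contradiction.
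\end{proof}

\begin{lemma}\label{lem:F}
$\mathrm F(M)$ holds.
\end{lemma}

\begin{proof}
Let $z(p)\ge0$ and $q\ne e$. Write $V\equiv\sum_{i\in A}\sigma_i$. At profiles with $z\ge0$, \eqref{eq:budget} gives
\begin{equation}\label{eq:V}
V=\sum_{i\in A}\min\{p_i,b_i\}-\sum_{i\in A}u_i ,
\end{equation}
where the peak amounts are those reported.

\head{Step 1: All agents are flat at $p$ if $S=\emptyset$ or $|T|=1$.}

If $S=\emptyset$, then \eqref{eq:V} and Lemma \ref{lem:near}(ii) give $V=0$ at the profiles near $p$ with $z\ge0$. Lemma \ref{lem:near}(iii) then applies.

Now let $T=S=\{j\}$. Near $p$, and also near the point $q$, the same facts give
\begin{equation}\label{eq:single}
V=\min\{z,\ b_j-r_j\}\qquad\text{whenever }z\ge0 .
\end{equation}
It suffices to show that $b_j=r_j$ near $q$. This equality then holds near $p$, because $p_{-j}=q_{-j}$. It makes $j$ flat trivially, and makes the others flat by Lemma \ref{lem:near}(iii).

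Fix reports of the other agents sufficiently near $q$. Give $j$ a $1$-test with a small window and peak amount $r_j\in D$, so that $z=0$. Perturb $j$'s peak amount by a small rational $\theta$, and those of $A\setminus\{j\}$ by a small rational vector $x$. Keep $|z|$ below all windows. For $a\in\mathbb Z^{A\setminus M}$, multiply the weight of each $i\in A\setminus M$ by $2^{a_i}$. All these profiles are near $q$.

For $i\in A\setminus M$ let $h_i\equiv\dist(p_i',Y_i(r_i))$, and for $i\in M$ take $h_i$ from Lemma \ref{lem:near}(i). The \emph{payment} $\epsilon_i\equiv d_i-h_i$ is nonnegative. It vanishes if $i\in M$ or $z=0$. Let $E_a(x,\theta)$ be the total payment and $V_a(x,\theta)$ the total sacrifice, and put
\[
F\equiv\sum_a2^{-\|a\|_1}E_a .
\]
By \eqref{eq:budget}, $E_a$ is a constant minus $\sum_Ah_i$, and $h_i$ does not depend on $i$'s peak amount. Hence $F$ satisfies (a) and (b) of Lemma \ref{lem:kink}.

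Let $z>0$, and vary only the weight of one agent $i\in A\setminus M$. Optimality gives
\begin{equation}\label{eq:IC}
w\,\sigma_i(w)+\epsilon_i(w)\le w\,\sigma_i(w')+\epsilon_i(w').
\end{equation}
Comparison with the best bundle in the slice at $r_i$ gives $\epsilon_i(w)\le w$. Apply \eqref{eq:IC} to the pairs $(2^kw,2^{k+1}w)$ and use $\sigma_i(2^kw)\to0$. This yields the first inequality below, and the second follows directly:
\[
\sigma_i(w)\le\sum_{k\ge0}\frac{\epsilon_i(2^{k+1}w)}{2^kw},\qquad\qquad
\epsilon_i(w)\le w'+w\,\sigma_i(w').
\]
The first inequality gives constants $C_a>0$ with $V_a\le C_aF$. Choose $\pi_a>0$ with $\sum_a\pi_aC_a\le1$, and let $G\equiv\sum_a\pi_aV_a\le F$. By \eqref{eq:single}, $G/z$ is nonincreasing in $\theta$. Given $\gamma>0$, discard a tail of the series for $F$ that is uniformly below $\gamma/2$. Applying the second inequality with small $w'$ to the finitely many remaining terms gives $F\le\gamma+C_\gamma G$.

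Lemma \ref{lem:kink} now shows that $V_0(0,\theta)=0$ for small $\theta>0$. By \eqref{eq:single}, $b_j=r_j$.

\medskip
For the remaining cases we use induction on the number of \emph{ties} of $q$, that is, pairs of agents in $N$ with equal shares. Assume flatness, on both sides, wherever the uniform division has fewer ties. A division sufficiently close to $q$ keeps all strict inequalities of $q$. It therefore has no new ties, differs from $e$, and attains its maximum in $T$. Each step below is carried out for all points with the current number of ties, and on both sides, before the next step begins. By Step 1, we may assume that $|T|\ge2$ and $S\ne\emptyset$.

\head{Step 2: An agent $i\in A\setminus T$ who is tied with another agent is flat at $p$.}

For small $\rho$, at the points $v$ of Lemma \ref{lem:thin} the division $u(v)$ is close to $q$ and this tie is broken. So $i$ is flat at those points by induction, and the lemma applies.

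\head{Step 3: There is $\kappa>0$, depending only on $q$, such that all agents are flat at $p$ if the coordinates of $p_T$ are not all equal and $p_j<\lambda+\kappa$ for some $j\in S$.}

Here $z(p)>0$. Choose $\rho>0$ so that divisions within $2\rho$ of $q$ in every coordinate keep its strict inequalities, and so that $2\rho<q_i<1-2\rho$ for $i\in A$. Put $\delta\equiv\rho/(4n)$ and $\kappa\equiv\delta/n$. For $i\in A$, choose distinct numbers $\hat p_i\in D\cap(q_i-2\delta,q_i-\delta)$ so that $z\ne0$ at every vertex of the cube $\prod_{i\in A}\{p_i,\hat p_i\}$. At each vertex $v$, the division $u(v)$ is within $\rho/2$ of $q$, and the coordinates of $v_T$ are not all equal. Define
\[
m_i\equiv\med\{q_i-\rho,\ r_i,\ q_i+\rho\},
\]
which does not depend on $i$'s report.

Let $v\ne p$ be a vertex, let $i\in A$, and let $\xi$ lie between $m_i(v)$ and $u_i(v)$. Put $v'\equiv(\xi,v_{-i})$. Then $u_i(v')=\xi$, and $u(v')$ is within $2\rho$ of $q$. We claim that $i$ is flat at $v'$, on the side given by the sign of $z(v)$. There are two cases.

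\smallskip\noindent\textbf{1. $\boldsymbol{z(v)>0}$.} Some $j\in S$ has $v_j<\lambda(v)$. This is clear if a coordinate in $S$ was lowered. Otherwise a coordinate outside $T$ was lowered by more than $\delta$. Then $\sum_k\min\{v_k,\lambda+\kappa\}<1$, so $\lambda(v)>\lambda+\kappa$, and we take the agent $j$ in the hypothesis. Since $v'\le v$, we get $u_j(v')\le v_j<\lambda(v)\le\lambda(v')$. The maximum of $u(v')$ is attained in $T$, so a tie has been lost. The claim follows by induction.

\smallskip\noindent\textbf{2. $\boldsymbol{z(v)<0}$.} If $u(v')$ has fewer ties than $q$, use induction. Otherwise the members of $T$ are tied in $u(v')$. They do not have the smallest share, so they receive their peak amounts. Hence the coordinates of $v'_T$ are all equal, which forces $i\in T$. Agent $i$ is thus tied with another agent and does not have the smallest share. The mirror image of Step 1 or Step 2 applies.

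\smallskip
Near each vertex, $\mathrm U(M)$ places $m_i$ between $r_i$ and $\xi_i$. For $i\in A\setminus M$, now put $h_i\equiv\dist(p_i',Y_i(m_i))$. For $i\in M$, keep $h_i$ as in Lemma \ref{lem:near}(i). The payments $\epsilon_i\equiv d_i-h_i$ are nonnegative, and they vanish on $M$. By the claim and compactness of the segment from $m_i(v)$ to $u_i(v)$, we have $Y_i(m_i)=Y_i(\xi_i)$ near each vertex $v\ne p$. So all payments vanish there.

Take a profile near $p$, and form the cube of profiles obtained by resetting any subset of its peak amounts to the values $\hat p_i$. By \eqref{eq:budget}, the alternating sum of $\sum_A\epsilon_i$ is zero. Hence all payments also vanish near $p$.

It remains to deduce flatness for $i\in A\setminus M$. Take a small $\rho'\in(0,\rho)$ and a profile near $p$. Suppose that $Y_i(\beta)\ne Y_i(m_i)$ for some $\beta\in(m_i,b_i]$ with $\beta\le q_i+\rho'$. Give $i$ a peak amount in $(p_i+\rho',p_i+2\rho')$, so that $c_i\ge\beta$, and a peak $p_i'$ strictly closer to $Y_i(m_i)$ than to $Y_i(\beta)$. As her weight tends to infinity, $\xi_i\to c_i$, while $d_i=\dist(p_i',Y_i(m_i))$ throughout. Since her option set is closed, $Y_i(c_i)\subseteq Y_i(\beta)$ contains an element at that distance from $p_i'$. This is a contradiction. As $m_i=\max\{r_i,q_i-\rho\}$ near $p$, agent $i$ is flat at $p$.

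\head{Step 4: The members of $S$ are flat at $p$. If $z(p)>0$, all agents are.}

Let $j\in S$. Replace $p_j$ by a number in $(\lambda,\lambda+\kappa)$ that differs from all other peak amounts. This changes neither $u$ nor the meaning of flatness for $j$, and Step 3 applies.

Now let $z(p)>0$. If $p_j=\lambda$ for some $j\in S$, Step 3 applies directly. Otherwise choose, for each $j\in S$, a number $\hat p_j\in D\cap(\lambda,\lambda+\kappa)$, all different from each other and from the coordinates of $p$. At every vertex other than $p$ of the cube $\prod_{j\in S}\{p_j,\hat p_j\}$, all agents are flat by Step 3. So $V=0$ near those vertices. Near every vertex, \eqref{eq:V} and Lemma \ref{lem:near}(ii) give
\[
V=\sum_{i\in A\setminus T}p_i+\sum_{j\in S}b_j-\sum_{i\in A}u_i .
\]
On the cube of profiles formed from a profile near $p$, the first and last sums are constant, and $b_j$ does not depend on $j$'s report. The alternating sum of $V$ is therefore zero. Hence $V=0$ near $p$, and Lemma \ref{lem:near}(iii) makes the agents of $A\setminus T$ flat.

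\head{Step 5: If $z(p)=0$, each $i\in A\setminus T$ is flat at $p$.}

Consider a point $v$ as in Lemma \ref{lem:thin}, with $\rho$ small. If $z(v)>0$, then $i$ is flat at $v$ by induction or by the preceding steps. If $z(v)=0$, then $v_S\ne p_S$, because $v_i>p_i$. So the coordinates of $v_T$ are not all equal, and $u(v)=v$ has fewer ties than $q$. Again $i$ is flat at $v$, and Lemma \ref{lem:thin} applies.
\end{proof}

Lemmata \ref{lem:S}, \ref{lem:U} and \ref{lem:F} complete the induction on $|M|$. This proves Proposition \ref{prop:key}, and with it Theorem \ref{thm:main}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:undominated}}\label{app:undominated}

First, $\varphi_j(R)$ is between $p(R_j)$ and each $x\in O_j^\varphi(R_{-j})$. Otherwise, as in Lemma 1 of \cite{Amoros02}, some preference with the same peak ranks $x$ above $\varphi_j(R)$. Such a preference exists in $\mathcal A$: in a coordinate where betweenness fails, make the loss very steep on the side of $\varphi_j(R)$. This contradicts own-peak-onliness and strategy-proofness.

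Suppose that $\psi\succcurlyeq\varphi$ is strategy-proof and $\psi\ne\varphi$. Call $K\subseteq N$ \emph{discordant} if there are numbers $\gamma_k\downarrow0$ and profiles $R^k$ such that:
\begin{itemize}
\item each agent outside $K$ has the same preference for all $k$;
\item each $i\in K$ has loss $\|x-p_i^k\|_1+\gamma_k\|x-p_i^k\|_2^2$ for some bundle $p_i^k$;
\item for some $j\notin K$, $\psi_j(R^k)-\varphi_j(R^k)$ does not tend to zero.
\end{itemize}
The empty set is discordant and $N$ is not. We reach a contradiction by showing that if $K$ is discordant, with $j$ as above, then so is $K\cup\{j\}$.

Along a subsequence, $\psi_j(R^k)\to x$ and $\varphi_j(R^k)\to y\ne x$, with $x\,R_j\,y$. The distance from $\psi_j(R^k)$ to $O_j^\varphi(R^k_{-j})$ is eventually at least some $\delta>0$. Otherwise $y$ would be between $p(R_j)$ and $x$, giving $y\,P_j\,x$.

Replace $R_j$ by a preference of the second kind, with peak $p_j^k\equiv\psi_j(R^k)$. At the new profiles, $\psi$ gives $j$ her peak by strategy-proofness, whereas $\varphi$ gives her a bundle at distance at least $\delta$ from it. Write $p_i$ for the peak bundles at the new profiles. For $i\in K$, domination implies $\|\psi_i-p_i\|_1\le\|\varphi_i-p_i\|_1+l\gamma_k$. By same-sidedness of $\varphi$ and feasibility of $\psi$,
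\[
\sum_{i\in N}\|\varphi_i-p_i\|_1=\Bigl\|\Omega-\sum_{i\in N}p_i\Bigr\|_1\le\sum_{i\in N}\|\psi_i-p_i\|_1 .
\]
It follows that $\sum_{i\notin K\cup\{j\}}\|\psi_i-\varphi_i\|_1\ge\delta-nl\gamma_k$. Hence $K\cup\{j\}$ is discordant.\hfill$\square$

\end{document}
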